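# Undecidability of Hölder Regularity for Compactly Supported Orthonormal Wavelets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that, for every rational $\alpha>0$, no algorithm can decide from the finitely many real algebraic coefficients of an orthonormal wavelet filter (one wavelet, dilation 2) whether the wavelet has Hölder exponent at least $\alpha$. We also obtain real filters, with wavelets of arbitrarily high regularity, whose transition matrices violate the finiteness conjecture. Both results follow from a universality theorem: the transition matrices of such filters can simulate, to any accuracy, every suitably scaled pair of real matrices of which the first is invertible.

## 1. Introduction

A compactly supported orthonormal wavelet is specified by finitely many numbers. Let $h(n)$ be a finite real sequence, and suppose that $m_0(z)=2^{-1/2}\sum_n h(n)z^n$ satisfies

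$$m_0(1)=1,\qquad |m_0(z)|^2+|m_0(-z)|^2=1\quad\text{for }|z|=1. \tag{1.1}$$

With the convention $\hat f(\xi)=\int dx\,e^{ix\xi}f(x)$, define

$$\hat\phi(\xi)=\prod_{j\ge1}m_0(e^{i2^{-j}\xi}),\qquad \psi(x)=\sqrt2\sum_n(-1)^nh(1-n)\,\phi(2x-n). \tag{1.2}$$

We call $h$, or $m_0$, a *wavelet filter* if the integer translates of $\phi$ are orthonormal. The functions $2^{j/2}\psi(2^jx-k)$ then form an orthonormal basis of $L^2(\mathbb R)$.

In [1], Daubechies found a condition on $h$ that forces $\psi$ to be continuous, and she used several estimates of this kind to construct wavelets of arbitrarily high regularity. All these conditions are only sufficient. One would like to have instead a finite test on $h$ that is both necessary and sufficient for a prescribed degree of regularity.

For Sobolev regularity such a test exists: Eirola [2] and Villemoes [3] expressed the exact exponent through the spectral radius of one finite matrix. The Hölder exponent is governed by the joint spectral radius of two "transition matrices" $T_0,T_1$; see Daubechies and Lagarias [4], and [5], [6]. It has been determined exactly for the wavelets of [1] up to order 20 by Guglielmi and Protasov [7], and up to order 42 by Mejstrik [8]. In each case one finite product of $T_0$ and $T_1$ attains the joint spectral radius, and an invariant polytope certifies this.

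For arbitrary pairs of matrices the situation is much worse. The finiteness conjecture of Lagarias and Wang [9], according to which some finite product is always extremal, was disproved by Bousch and Mairesse [10]; see also [11]. Blondel and Tsitsiklis [12] proved that it is undecidable whether the joint spectral radius is at most 1. These results do not apply to wavelets, however. Two transition matrices of size $L$ depend on only about $L$ numbers, which are further restricted by (1.1). There is no visible place in them for a prescribed pair of matrices.

We prove that both phenomena nevertheless occur within the class of [1]. Write $C^s$, $s>0$, for the Hölder–Zygmund space $B^s_{\infty,\infty}$, which is the usual Hölder space when $s$ is not an integer. The *Hölder exponent* of $\psi$ is the supremum of the $s$ with $\psi\in C^s$, or 0 if there are none. Our results are the following.

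(I) Fix a rational $\alpha>0$. From any polynomial $P$ with integer coefficients one can compute a wavelet filter with real algebraic coefficients such that $\psi\in C^\alpha$ if $P$ has no integer zero, while the Hölder exponent of $\psi$ is less than $\alpha$ if $P$ has one. Hence no algorithm decides whether $\psi\in C^\alpha$ (Theorem 4.2).

(II) There are real wavelet filters, with $\psi$ of arbitrarily high regularity, for which no finite product of transition matrices is extremal (Theorem 4.3).

We know of no earlier result of either kind for scalar filters with dilation 2. Result (I) concerns exact comparison with a threshold, and is no obstacle to approximating the exponent. It does not settle whether continuity of $\psi$ is decidable, since that is a strict inequality for the joint spectral radius. We give no bound on the length of the filters, and those in (II) are not claimed to be algebraic.

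Section 2 reviews the link between regularity and products of matrices. Sections 3 and 4 contain the new material. In Section 3 we make $T_0,T_1$ read binary digits in long blocks. On two special blocks they act approximately as two prescribed matrices, and on unsynchronized input they are very small. An approximate simulation does not transfer the undecidability of [12], which is unstable under perturbation. We can, however, impose finitely many exact conditions, and in subsection 4A we encode Diophantine equations so that these conditions suffice. Results (I) and (II) follow in subsections 4B and 4C.

## 2. Regularity and Products of Matrices

**2.A. Transition operators.** We regard functions on the unit circle as functions of $z$ or of $\xi\in\mathbb R/2\pi\mathbb Z$, where $z=e^{i\xi}$. Let $\mathcal B$ be the Banach algebra of series $f=\sum_k f[k]z^k$ with real coefficients and

$$\|f\|=\sum_k(1+|k|)\,|f[k]|<\infty .$$

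This norm is controlled by three continuous derivatives. For a *symbol* $F\in\mathcal B$ and $e\in\{0,1\}$, put

$$(D_ef)[k]=f[2k+e],\qquad T_ef=D_e(Ff).$$

Note that $\|D_e\|\le1$. Words are read from left to right: if $W=e_1\cdots e_l$ has length $|W|=l$, then $T_W=T_{e_l}\cdots T_{e_1}$, and similarly for $D_W$. With $\nu(W)=\sum_ie_i2^{i-1}$ and $F^{(l)}(z)=\prod_{0\le j<l}F(z^{2^j})$, one has

$$(D_Wf)[k]=f[2^lk+\nu(W)],\qquad g\,D_Wf=D_W\big(g(z^{2^l})f\big),\qquad T_Wf=D_W(F^{(l)}f). \tag{2.1}$$

Suppose that $F$ is a Laurent polynomial with exponents in $[-L,L]$. The space $V$ of real Laurent polynomials with exponents in $[-L-1,L+1]$ is then invariant under $T_0$ and $T_1$. Every Laurent polynomial is mapped into $V$ by all sufficiently long products. The restrictions of $T_0,T_1$ to $V$ are the *transition matrices*, and their joint spectral radius is

$$\hat\rho=\lim_{l\to\infty}\max_{|W|=l}\|T_W|_V\|^{1/l}.$$

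The ordinary spectral radii satisfy $\rho(T_W|_V)\le\hat\rho^{|W|}$. A nonempty word for which equality holds is called *extremal*.

A number $\alpha>0$ is fixed from now on. If $m_0$ is a real Laurent polynomial with $m_0(1)=1$ and a zero of exact order $K$ at $-1$, we normalize its symbol by

$$m_0(z)=\Big(\frac{1+z}2\Big)^KQ(z),\qquad F=2^{\alpha+1-K}Q. \tag{2.2}$$

The next lemma is a form of the known criteria of [4], [5], [6]. We include a proof in order to cover the endpoint.

LEMMA 2.1. *Let $m_0,F$ be as in (2.2), let $\phi$ be the compactly supported distribution defined by (1.2), and let $0<s<K$. If*

$$\max_{|W|=l}\|T_W|_V\|=O(2^{l(\alpha-s)}), \tag{2.3}$$

*then $\phi\in C^s$. If $m_0$ is a wavelet filter, then (2.3), $\phi\in C^s$ and $\psi\in C^s$ are equivalent.*

Proof: 1. The matrix entries of $T_W$ are coefficients of $F^{(l)}$, and every coefficient of $F^{(l)}$ occurs in some $T_W1$. Thus (2.3) says that the coefficients of $F^{(l)}$ are $O(2^{l(\alpha-s)})$. Now $\phi(x)=\sum_kc[k]\phi(2^lx-k)$, where $c(z)=2^l\prod_{j<l}m_0(z^{2^j})$. Put

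$$d(z)=(1-z)^Kc(z)=2^{-l\alpha}(1-z^{2^l})^KF^{(l)}(z).$$

Since $F^{(l)}$ has degree $O(2^l)$, multiplication and division by $(1-z^{2^l})^K$ change its largest coefficient by bounded factors. Hence (2.3) is equivalent to $\max_k|d[k]|=O(2^{-ls})$.

2. Let $\kappa$ be a smooth Littlewood–Paley cutoff supported in $\frac12\le|\xi|\le2$. Define a Schwartz function $\vartheta$ by $\hat\vartheta=\kappa\hat\phi/(1-e^{i\xi})^K$. The function with Fourier transform $\kappa(2^{-l}\xi)\hat\phi(\xi)$ is $\sum_kd[k]\vartheta(2^lx-k)$. Under (2.3) it is uniformly $O(2^{-ls})$, so $\phi\in C^s$.

3. For a wavelet filter, $c[k]=\int dy\,\phi(2^{-l}(y+k))\phi(y)$. If $\phi\in C^s$, the $K$-th differences of this sequence are $O(2^{-ls})$, which gives (2.3).

4. The function $\psi$ is a finite combination of the $\phi(2x-n)$. Inverting the corresponding Laurent polynomial as a one-sided formal series expresses $\phi(2x)$ as a locally finite combination of the $\psi(x-n/2)$. So $\phi$ and $\psi$ have the same regularity. ∎

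*Remark.* Suppose that $m_0$ has bounded degree and depends continuously on a parameter in a compact set, and that (2.3) holds uniformly. The series in step 2 then converges uniformly in the parameter. Hence $\phi$ depends continuously on it in the supremum norm.

**2.B. Two criteria for orthonormality.** Let $m_0$ be a Laurent polynomial satisfying (1.1). Each of the following conditions, due to Cohen and to Lawton respectively, is equivalent to $m_0$ being a wavelet filter; see [13, Section 6.3].

(i) There is no cycle of $\xi\mapsto2\xi$, other than $\{0\}$, on which $m_0(-e^{i\xi})$ vanishes identically.

(ii) The constants are the only Laurent polynomials $f$, of degree at most that of $|m_0|^2$, with $f(z^2)=|m_0(z)|^2f(z)+|m_0(-z)|^2f(-z)$.

## 3. Wavelet Filters that Simulate Prescribed Matrices

**3.A. The notion of simulation.** Let $r\ge6$. A *block* is a binary word of length $r$. The two *code blocks* are

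$$a=0^{r-2}11,\qquad b=010^{r-4}11.$$

A nonempty proper suffix of either block is "1" or ends in "11". A nonempty proper prefix begins with 0 and does not contain "11". Therefore *two different occurrences of code blocks in a word never overlap.*

A word of length $2r$ is *forbidden* if it contains no code block, or if it consists of a code block followed by a block that is not a code block. Scanning from the left, one can write every word as

$$W=U_0W_1U_1\cdots W_jU_j, \tag{3.1}$$

where the $W_i$ are forbidden, $j$ is the largest number of disjoint forbidden factors, and no $U_i$ has a forbidden factor. Each $U_i$ consists of at most $r$ letters, then a possibly empty string of code blocks, then at most $r$ letters.

We write $|\cdot|$ for the $l^1$-norm on $\mathbb R^n$ and for the associated matrix norm.

DEFINITION 3.1. Let $t=(A_a,A_b)$ be a pair of real $n\times n$ matrices with $|A_a|,|A_b|\le2$. Operators $T_0,T_1$ on a normed space $\mathcal V$ *simulate $t$ with error $\varepsilon$* if, for some $r$, there are linear maps $\iota:\mathbb R^n\to\mathcal V$ and $\sigma:\mathcal V\to\mathbb R^n$ with $\sigma\iota=I$ such that

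(S1) $\|\iota\|<2$, $\|\sigma\|<2$, and $\|T_W\|<3$ for $|W|\le r$;

(S2) $\|T_c-\iota A_c\sigma\|<\varepsilon$ for $c=a,b$;

(S3) $\|T_W\|<\varepsilon$ for every forbidden $W$.

The simulation is *calibrated* if, in addition,

$$T_a\iota=\iota A_a,\qquad \sigma T_a=A_a\sigma,\qquad \sigma T_b\iota=A_b. \tag{3.2}$$

Even in a calibrated simulation, the range of $\iota$ need not be invariant under $T_b$. We put $A_w=0$ if $w$ is a block other than $a,b$.

**3.B. A sparse set of frequencies.** Put $M=2^r$, and $(D^pf)[k]=f[Mk+p]$ for $p\in\mathbb Z$. We need a function with very small support which, after decimation by $M$, is almost indistinguishable from the constant 1.

LEMMA 3.2. *For all large $r$ there are an open set $\Sigma=-\Sigma\subset\mathbb R/2\pi\mathbb Z$ and a smooth $\beta\in\mathcal B$, with compact support in $\Sigma$, such that*

$$2^l\Sigma\cap\Sigma=\emptyset\quad(1\le l\le r/2),\qquad(\Sigma\cup2\Sigma)\cap(\Sigma+\pi)=\emptyset, \tag{3.3}$$

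*and, with an absolute constant $C$,*

$$\|D^p(\beta g)-g[p]\|\le Cr^{-1/4}\|g\|\qquad(g\in\mathcal B,\ |p|\le\tfrac78M). \tag{3.4}$$

Proof: 1. Choose $n_1,\dots,n_{r^2}$ independently and uniformly in $\mathbb Z/M\mathbb Z$. Let $\Sigma$ be the union of the open arcs of radius $4\pi/M$ around the points $\pm2\pi n_i/M$, and put

$$\mu(k)=r^{-2}\sum_i\cos(2\pi kn_i/M).$$

By Hoeffding's inequality, $|\mu(k)|\le r^{-1/4}$ for all $k\not\equiv0\pmod M$, except with probability at most $2M\exp(-r^{3/2}/2)$.

If (3.3) fails, some $2^ln_i\pm n_j$ lies, modulo $M$, within $2^{l+2}$ of $0$ (with $1\le l\le r/2$) or of $M/2$ (with $l=0,1$). This variable is uniformly distributed unless $i=j$ and $l=0$, in which case it is $0$ or $2n_i$. Each such event therefore has probability $O(2^l/M)$, and their union has probability $O(r^4M^{-1/2})$. For large $r$ we can fix a choice satisfying both requirements.

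2. Fix a real even Schwartz function $\chi$ with $\chi(k)=\delta_{k0}$ for $k\in\mathbb Z$ and $\operatorname{supp}\hat\chi\subset[-2\pi,2\pi]$. Define $\beta[k]=\chi(k/M)\mu(k)$. By the Poisson formula, $\beta$ is supported within $2\pi/M$ of the points $\pm2\pi n_i/M$.

It suffices to check (3.4) for $g=z^j$. We have

$$D^p(\beta z^j)=\mu(p-j)\sum_k\chi\Big(k+\frac{p-j}M\Big)z^k,$$

and the sum has norm at most $C(2+|j|/M)$. If $j=p$, the whole expression equals 1. If $j\not\equiv p\pmod M$, then $|\mu(p-j)|\le r^{-1/4}$. In the remaining case $|j|\ge M/8$, so that $2+|j|/M\le17|j|/M$. ∎

Note that (3.3) implies $0,\pi\notin\Sigma$. It also implies that

$$\xi+\pi\ \text{ and }\ 2\xi+\pi\ \text{ never both belong to }\Sigma. \tag{3.5}$$

**3.C. A symbol that reads blocks.** For the moment we disregard both orthonormality and compact support.

PROPOSITION 3.3. *Let $n\ge1$ and $\varepsilon>0$. For all large $r$, and then for all small $\tau>0$, there are smooth symbols $F_t$, affine in $t=(A_a,A_b)$ and equal to $\tau$ outside $\Sigma$, with the following property. For a suitable equivalent norm on $\mathcal B$, their operators simulate $t$ with error $\varepsilon$ and block length $r$ whenever $|A_a|,|A_b|\le2$. The norm and the maps $\iota,\sigma$ do not depend on $t$, and $\iota,\sigma$ have norm at most 1.*

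Proof: 1. *Storing a vector.* Fix an integer $S\ge20$ with $30/S<\varepsilon$. Divide the numbers $2,2^2,\dots,2^{nS}$ into $n$ sets $\Lambda_1,\dots,\Lambda_n$ of $S$ elements each. Define

$$\omega_j(z)=\sum_{k\in\Lambda_j}z^k,\qquad\iota x=\sum_jx_j\omega_j,\qquad(\sigma^pf)_j=\frac1S\sum_{k\in\Lambda_j}f[k+p].$$

A nonzero integer is a difference of two powers of 2 in at most one way. Therefore

$$\sigma^0\iota=I,\qquad|\sigma^p\iota x|\le|x|/S\quad(p\ne0),\qquad|\sigma^pg|\le\|g\|/S. \tag{3.6}$$

2. *Acting on it.* Put

$$G_t(z)=\frac1S\sum_{c=a,b}\ \sum_{i,j}(A_c)_{ij}\,z^{\nu(c)}\,\omega_i(z^M)\,\omega_j(z^{-1}),$$

and $R_wf=D_w(\beta G_tf)$ for every block $w$. By (2.1),

$$R_wf=\frac1S\sum_{c,i,j}(A_c)_{ij}\,\omega_i\,D^{\nu(w)-\nu(c)}\big(\beta\,\omega_j(z^{-1})f\big).$$

Since $\nu(a)=\frac34M$ and $\nu(b)=\frac34M+2$, estimate (3.4) applies to every term. As $r\to\infty$, with $n$ and $S$ fixed,

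$$\Big\|R_wf-\iota\sum_cA_c\,\sigma^{\nu(w)-\nu(c)}f\Big\|\le o(1)\,\|f\|, \tag{3.7}$$

uniformly in $w$ and $t$.

Define $(\tilde\sigma f)_j=S^{-1}(\beta\,\omega_j(z^{-1})f)[0]$. By (3.4), $\|\tilde\sigma-\sigma^0\|=o(1)$. For large $r$ we may thus put $\sigma=(\tilde\sigma\iota)^{-1}\tilde\sigma$, and then $\sigma\iota=I$ and $|\sigma g|\le2\|g\|/S$.

Both $\sigma f$ and $R_wf$ depend only on $\beta f$. So does the seminorm

$$N(f)=\inf\{|x|+\|g\|;\ \beta f=\beta(\iota x+g)\}.$$

Applying (3.6) and (3.7) to $\iota x+g$ and taking the infimum, we find, for large $r$,

$$|\sigma f|\le N(f)\le\|f\|,\qquad N(\iota x)\le|x|,\qquad N(R_wf-\iota A_w\sigma f)\le\frac9S\,N(f). \tag{3.8}$$

We now fix $r$.

3. *From dilation $M$ to dilation 2.* Let $\gamma$ be a smooth, real, even function supported in $\Sigma$ and equal to 1 on the support of $\beta$. Define

$$\Gamma_t(z)=\beta(z)\,G_t(z)\,\gamma(z^M),\qquad F_t=\tau+\tau^{1-r}\Gamma_t.$$

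If $\Gamma_t(e^{i\xi})\ne0$, then both $\xi$ and $2^r\xi$ lie in $\Sigma$. It follows that $2^l\xi\notin\Sigma$ for $0<l<r$: apply (3.3) with $l$ or with $r-l$, whichever is at most $r/2$.

Consequently, wherever $\beta(z^{2^l})\ne0$, we have $F_t(z^{2^j})=\tau$ for all $j\ge0$ with $l-r<j<l$. By (2.1), and because $\beta\gamma=\beta$,

$$\beta\,T_qf=\tau^{|q|}\beta\,D_qf\quad(|q|<r),\qquad\beta\,T_wf=\beta\,(\tau^rD_wf+R_wf)\quad(|w|=r). \tag{3.9}$$

4. *The norm.* Define

$$\|f\|_*=\max\Big\{\tau^{r-1/2}\|f\|,\ \max_{0\le|q|<r}N(T_qf)\Big\}.$$

This norm is equivalent to $\|\cdot\|$. By (3.9) it does not depend on $t$.

Since $\Gamma_tf$ depends only on $\beta f$, we have $\|\Gamma_tf\|\le C_1N(f)$, with $C_1$ independent of $\tau$ and $t$. Together with (3.8) and (3.9), this gives

$$\tau^{r-1/2}\|T_ef\|\le(\tau+C_1\tau^{1/2})\,\|f\|_*\qquad(e=0,1), \tag{3.10}$$

$$N(T_wf-\iota A_w\sigma f)\le\frac9S\,N(f)+\tau^{1/2}\|f\|_*\qquad(|w|=r). \tag{3.11}$$

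For small $\tau$ it follows that $\|T_e\|_*\le3$. Hence $\|T_W\|_*\le3^{2r}$ for $|W|\le2r$. In the rest of the proof, $o(1)$ refers to $\tau\to0$.

5. *Verification.* Let $\|f\|_*\le1$ and $1\le|W|\le2r$. By (3.10), $\tau^{r-1/2}\|T_Wf\|=o(1)$. The other terms in $\|T_Wf\|_*$ are the numbers $N(T_{Wq}f)$ with $|q|<r$. Write

$$Wq=q'w_1\cdots w_j,$$

where $|q'|<r$, the $w_i$ are blocks, and $j\le2$. We have $N(T_{q'}f)\le1$. By (3.11), up to an additive $o(1)$, each subsequent block multiplies $N$ by at most $2+9/S<5/2$. If the block is not a code block, the factor is at most $9/S$.

If $|W|\le r$, then $j\le1$, and so $\|T_W\|_*<3$. Also $|\sigma f|\le\|f\|_*$. All terms in $\|\iota x\|_*$ other than $N(\iota x)$ are $o(1)|x|$ by (3.9), so $\|\iota x\|_*\le|x|$. This proves (S1).

Let $W$ be forbidden. Then $j=2$, $|q'|=|q|$, and $w_1$ lies inside $W$. If $W$ contains no code block, $w_1$ is not one. Otherwise $W=cw$, where $c$ is a code block and $w$ is not. For empty $q$ we then have $w_2=w$. For nonempty $q$ the block $w_1$ overlaps $c$, and so is not a code block. In all cases $N(T_{Wq}f)<30/S$, which proves (S3).

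Finally let $W=c$ be a code block, and consider the terms in $\|T_cf-\iota A_c\sigma f\|_*$. The term with empty $q$ is bounded by (3.11). For nonempty $q$, the block $w_1$ overlaps $c$, so $N(T_{cq}f)\le9/S+o(1)$, while $N(T_q\iota A_c\sigma f)=o(1)$. The remaining term is $o(1)$. This proves (S2). ∎

**3.D. Restoring orthonormality and compact support.** The next lemma adapts the proof that polynomial loops are dense in the loop group of $SU(2)$, from Pressley and Segal [14, Section 3.5]. We need real coefficients, parameters and vanishing moments.

LEMMA 3.4. *Let $\mathcal T$ be a compact convex subset of a finite-dimensional space, and let $k\ge K\ge1$. Let $\tilde m_t$, $t\in\mathcal T$, be functions on the circle with real Fourier coefficients which satisfy (1.1) and vanish to order at least $K$ at $-1$. Suppose that their first $k$ derivatives are jointly continuous in $(t,z)$, as are the functions themselves. Then this family can be approximated, uniformly together with $k$ derivatives, by continuous families of Laurent polynomials with the same properties, the degree being bounded within each family.*

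Proof: 1. Write $m(z)=2^{-1/2}[p(z^2)+zq(z^2)]$ and associate to $m$ the loop

$$g=\begin{pmatrix}p&q\\-\bar q&\bar p\end{pmatrix}.$$

The second condition in (1.1) says that $g$ takes values in $SU(2)$. Let $\mathcal G$ be the group of $k$ times continuously differentiable loops in $SU(2)$ with real Fourier coefficients. It lies in a Banach algebra of matrix functions.

A continuous loop with real coefficients is the same as a path $[0,\pi]\to SU(2)$ with both ends in $SO(2)$. Since $SO(2)$ is connected and $SU(2)$ is simply connected, such a path can be deformed to the identity. Smoothing the deformation with an even kernel and normalizing shows that $\mathcal G$ is path connected.

As $\mathcal T$ is contractible, the family $g_t$ associated with $\tilde m_t$ is homotopic to the constant identity. Subdividing the homotopy and taking logarithms, we obtain a finite product $g_t=\prod_i\exp Y_{i,t}$. The $Y_{i,t}$ are loops in $su(2)$ with real coefficients, continuous in $t$. At the cost of an arbitrarily small error we replace them by Fejér means.

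2. Put

$$Z_j=\begin{pmatrix}0&z^j\\-z^{-j}&0\end{pmatrix}.$$

Since $Z_j^2=-I$, the loop $\exp(yZ_j)=(\cos y)I+(\sin y)Z_j$ is a Laurent polynomial. Among polynomial loops in $su(2)$ with real coefficients, the $Z_j$ span the off-diagonal ones. The conjugates of $Z_j-Z_{-j}$ by the rotation through $\pi/4$ span the diagonal ones.

Each $Y_{i,t}$ is therefore a combination of finitely many fixed loops that generate polynomial one-parameter groups. The Lie product formula converges uniformly on bounded subsets of a Banach algebra. It yields continuous polynomial families approximating $g_t$.

3. It remains to restore the zero at $-1$. Multiply $g$ on the left by $\prod_{j=0}^{K-1}\exp(y_jZ_j)$, and consider the first $K$ Taylor coefficients of the resulting $m$ in powers of $1+z$. These are real, and they vanish if $y=0$ and $m=\tilde m_t$.

At that point the derivative of $m$ with respect to $y_j$ is $z^{2j}\cdot z\,\overline{\tilde m_t(-z)}$. The second factor equals $-1$ at $z=-1$. The functions $z^{2j}$, $0\le j<K$, have linearly independent Taylor polynomials of degree $K-1$ there. By the implicit function theorem and compactness, for every $m$ near the family $\{\tilde m_t\}$ there is a unique small $y$ making the $K$ coefficients vanish. It is continuous in $m$ and is zero on the family.

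After this correction $m(-1)=0$. Hence $m(1)=\pm1$, and $m(1)=1$ by closeness. ∎

We can now prove the main theorem of this section.

THEOREM 3.5. *Let $\mathcal T$ be a compact convex set of pairs $t=(A_a,A_b)$ of real $n\times n$ matrices, with $|A_a|,|A_b|\le2$ and $A_a$ invertible, and let $\varepsilon>0$.*

(i) *There is a continuous family of wavelet filters $h_t$, $t\in\mathcal T$, supported in a fixed finite set, whose transition matrices simulate $t$ with error $\varepsilon$ for a suitable norm on $V$ depending on $t$. The block length $r$ and the exact order $K>\alpha+1$ of the zero at $-1$ do not depend on $t$, and the wavelets belong to $C^{\alpha/2}$.*

(ii) *Every pair with $|A_a|,|A_b|<2$ and $A_a$ invertible has a calibrated simulation with error $\varepsilon$ by the transition matrices of a wavelet filter with $K>\alpha+1$.*

Proof: 1. Apply Proposition 3.3 with a small error $\varepsilon_1$. Take $r$ so large that $3^{1/r}\le2^{\alpha/2}$, and $\tau=2^{\alpha+1-K}$ with $K$ large. Conditions (S1)–(S3) are finitely many strict inequalities. They therefore persist, uniformly on $\mathcal T$, under small perturbations of the symbols in $\mathcal B$.

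Replace $\Gamma_t$ by a long partial sum of its Fourier series, minus the value of this sum at $z=1$. We may thus assume that $Q_t=F_t/\tau$ is a Laurent polynomial with $Q_t(1)=1$, all of whose zeros on the circle lie in $\Sigma$. Let $m_t=(\frac{1+z}2)^KQ_t$.

By (S1), $\|T_W\|_*\le3^{1+|W|/r}$. Lemma 2.1 and the remark after it show that the associated $\phi_t$ are continuous functions that depend continuously on $t$. Their supports lie in a fixed interval. Hence

$$E_t(e^{i\xi})=\sum_k|\hat\phi_t(\xi+2\pi k)|^2$$

is a continuous family of even trigonometric polynomials of bounded degree. It satisfies $E_t(1)\ge1$ and

$$E_t(z^2)=|m_t(z)|^2E_t(z)+|m_t(-z)|^2E_t(-z). \tag{3.12}$$

2. We claim that $E_t>0$. Let $\mathcal Z$ be its finite set of zeros in the variable $\xi$; it does not contain 0. By (3.12), each of the two preimages under doubling of a point of $\mathcal Z$ lies in $\mathcal Z$ or in $\Sigma$. By (3.3) they do not both lie in $\Sigma$.

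Every point of $\mathcal Z$ thus has a preimage in $\mathcal Z$. By counting, it has exactly one, and $2\mathcal Z=\mathcal Z$. It follows that $\mathcal Z+\pi\subset\Sigma$. By (3.5), $\mathcal Z$ is empty.

3. Put $u_t=E_t^{1/2}$. By (3.12), the functions $\tilde m_t(z)=m_t(z)u_t(z)/u_t(z^2)$ satisfy (1.1). Approximate them by Laurent polynomials $m_t'$, using Lemma 3.4 with $k=K+3$.

The quotients $Q'_t=m_t'/(\frac{1+z}2)^K$ are then close in $\mathcal B$ to $Q_t(z)u_t(z)/u_t(z^2)$. In particular their zeros on the circle lie in $\Sigma$. So the zero of $m'_t$ at $-1$ has exact order $K$. By (3.5) and Cohen's criterion, $m_t'$ is a wavelet filter.

Let $T_e'$ be the operators with symbol $\tau Q_t'$. The operator $u_tT'_eu_t^{-1}$ has the symbol $\tau Q'_t(z)u_t(z^2)/u_t(z)$, which is as close to $F_t$ as we wish. These conjugated operators therefore satisfy (S1)–(S3) on $(\mathcal B,\|\cdot\|_*)$. Lemma 2.1 shows that the wavelets are in $C^{\alpha/2}$.

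4. We pass from $\mathcal B$ to the finite-dimensional space $V$, chosen to serve for all the $m'_t$. Let $X=u_tT'_au_t^{-1}$, and choose $\varrho>0$ with $|A_a^{-1}|\le1/(2\varrho)$ on $\mathcal T$. On the circle $|\zeta|=\varrho$, the resolvent

$$(\zeta-\iota A_a\sigma)^{-1}=\iota(\zeta-A_a)^{-1}\sigma+\zeta^{-1}(I-\iota\sigma)$$

is bounded in terms of $\varrho$ alone. For small $\varepsilon_1$, the spectral projection $\Pi$ of $X$ for the region $|\zeta|>\varrho$ is therefore well defined, real, and continuous in $t$. It equals $\iota\sigma+O(\varepsilon_1)$, with a constant depending only on $\varrho$, and so has rank $n$.

Put $\iota'=\Pi\iota$ and $\sigma'=(\sigma\Pi\iota)^{-1}\sigma\Pi$. These maps differ from $\iota,\sigma$ by $O(\varepsilon_1)$. They satisfy $\sigma'\iota'=I$ and $\iota'\sigma'=\Pi$.

The range of $\Pi$ lies in $u_tV$. To see this, use the density of Laurent polynomials in $\mathcal B$ to find a finite-dimensional space $V_1$ of them with $\Pi(u_tV_1)=\operatorname{ran}\Pi$. For large $j$ we have $X^j(u_tV_1)\subset u_tV$. The space $u_tV$ is finite-dimensional and invariant under $X$, hence under $\Pi$. Since $X$ is invertible on $\operatorname{ran}\Pi$,

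$$\operatorname{ran}\Pi=X^j\Pi(u_tV_1)=\Pi X^j(u_tV_1)\subset u_tV.$$

Now give $V$ the norm $\|u_tf\|_*$, and take $\iota_t=u_t^{-1}\iota'$ and $\sigma_tf=\sigma'(u_tf)$. If $\varepsilon_1$ was small enough in terms of $\varepsilon$ and $\varrho$, this proves (i). Moreover, $\iota_t$ and $\sigma_t$ are continuous in $t$, and $\iota_t\sigma_t$ commutes with $T'_a$.

5. For (ii), let $\mathcal T$ be a small closed ball around the given pair $t_0$, in the norm $\max(|A_a|,|A_b|)$. Decrease $\varepsilon$ so that the radius exceeds $4\varepsilon$. The map

$$\Phi(t)=(\sigma_tT'_a\iota_t,\ \sigma_tT'_b\iota_t)$$

is continuous, and by (S1) and (S2) it is within $4\varepsilon$ of the identity. By Brouwer's theorem, $t\mapsto t_0+t-\Phi(t)$ has a fixed point $t$, and there $\Phi(t)=t_0$.

Since $\iota_t\sigma_t$ commutes with $T'_a$, the equations (3.2) hold for $t_0$. The filter $h_t$ simulates $t_0$ with error $17\varepsilon$. As $\varepsilon$ is arbitrary, this proves (ii). ∎

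## 4. Consequences for the Regularity Problem

**4.A. A stable encoding of Diophantine equations.** Encoding a polynomial in a product of powers of matrices is a known device; see e.g. [15]. We add a negative term, decaying at a suitably chosen rate, which absorbs the errors of a calibrated simulation.

LEMMA 4.1. *From $P\in\mathbb Z[x_1,\dots,x_d]$, $d\ge1$, one can compute a rational $\varepsilon>0$ and rational matrices $A_a,A_b$, of norm less than 2 and with $A_a$ invertible, with the following property. For every calibrated simulation of $(A_a,A_b)$ with error $\varepsilon$,*

(i) *if $P$ has no zero in $\mathbb Z^d$, then $\sup_W\|T_W\|<\infty$;*

(ii) *if $P$ has a zero in $\mathbb Z^d$, then $\hat\rho>1$.*

Proof: 1. *The matrices.* Put

$$P^*(k_0,\dots,k_d)=1-P(k_1-k_0,\dots,k_d-k_0)^2.$$

On integer points, $P^*$ equals 1 where $P$ vanishes and is nonpositive elsewhere.

Take $d+1$ copies, numbered $0,\dots,d$, of the space of polynomials in $k_0,\dots,k_d$ of degree at most $2\deg P$ (at most 0 if $P$ is constant). For a small rational $\theta>0$, define the following objects on their direct sum.

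- The operator $J$ acts on copy $i$ as $\theta$ times the substitution $k_i\mapsto k_i+1$.
- The operator $H$ maps copy $i$ to copy $i+1$ by $\theta$ times the identity, and annihilates copy $d$.
- The vector $v$ is $\theta P^*$, placed in copy 0.
- The functional $\ell$ is $\theta$ times evaluation at the origin on copy $d$.

Adjoin one further coordinate, on which $J=\lambda:=\theta^{d+2}$, $H=0$, $v=\theta$ and $\ell=-\theta$. Then

$$g_0(k_1,\dots,k_s):=\ell J^{k_s}H\cdots HJ^{k_1}v=\begin{cases}-\theta^2\lambda^{k_1},&s=1,\\ \lambda\,\theta^{k_1+\cdots+k_s}P^*(k_1,\dots,k_s),&s=d+1,\\ 0,&\text{otherwise.}\end{cases} \tag{4.1}$$

Choose $\theta$ so that $J,H,v,\ell$ all have norm at most $1/20$ in the monomial basis. Define

$$A_a=\begin{pmatrix}1&0\\0&J\end{pmatrix},\qquad A_b=\begin{pmatrix}1&\ell\\v&H\end{pmatrix},\qquad\varepsilon=\lambda/14.$$

2. *The error terms.* Consider a calibrated simulation on $\mathcal V$. Identify $\mathcal V$ with $\mathbb R^n\oplus\ker\sigma$, and use the norm

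$$|\sigma f|+\|f-\iota\sigma f\|. \tag{4.2}$$

This changes operator norms by a factor of at most 14. Split off the first coordinate, so that $\mathcal V=\mathbb R\oplus\mathcal H$ with $\mathcal H=\mathbb R^{n-1}\oplus\ker\sigma$. By (3.2),

$$T_a=\begin{pmatrix}1&0\\0&J'\end{pmatrix},\qquad J'=J\oplus J_1,\qquad T_b=\begin{pmatrix}1&\ell'\\v'&H'\end{pmatrix}.$$

The parts of $\ell',v',H'$ that do not involve $\ker\sigma$ are exactly $\ell,v,H$. By (S2), the operator $J_1$ and the restrictions of $\ell'$ and $H'$ to $\ker\sigma$ have norm at most $\lambda$. All of $J',\ell',v',H'$ have norm at most $1/10$.

For integers $k_i\ge0$, let $g(k_1,\dots,k_s)=\ell'J'^{k_s}H'\cdots H'J'^{k_1}v'$. Replacing the factors $J'^{k_i}$ by $J^{k_i}\oplus0$, one at a time, transforms $g$ into $g_0$. The $i$-th difference contains the factor $0\oplus J_1^{k_i}$, whose output is acted on by $H'$ or $\ell'$. Therefore

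$$|g|\le10^{-s-1},\qquad|g-g_0|\le10^{-s}\sum_{i=1}^s\lambda^{k_i+1}. \tag{4.3}$$

3. *A scalar recursion.* Given $k_1,k_2,\ldots\ge0$, let $x_i$ be the upper left entry of $T_W$ for $W=b\,a^{k_1}b\cdots a^{k_i}b$. Then $x_0=1$, and with $x_{-1}=1$,

$$x_i=x_{i-1}+\sum_{s=1}^ig(k_{i-s+1},\dots,k_i)\,x_{i-s-1}.$$

By induction $\frac12\le x_i/x_{i-1}\le2$, because $\sum_{s\ge1}10^{-s-1}2^s<\frac12$. Hence

$$\frac{x_i}{x_{i-1}}=1+\sum_{s=1}^ic_{i,s}\,g_0(k_{i-s+1},\dots,k_i)+\eta_i, \tag{4.4}$$

where $2^{-s}\le c_{i,s}\le2^s$. By (4.3),

$$|\eta_i|\le\frac14\sum_{j=1}^i5^{j-i}\lambda^{k_j+1}. \tag{4.5}$$

4. *Suppose that $P$ has no integer zero.* All the $g_0$ are then nonpositive. Keeping only the terms $s=1$ in (4.4) and summing (4.5), we obtain

$$\log x_i\le\sum_{j=1}^i\big(-\tfrac12\theta^2\lambda^{k_j}+\lambda^{k_j+1}\big)\le0.$$

Factors $T_a$ at either end of a product do not change its upper left entry. So this entry lies in $(0,1]$ for every product of $T_a$ and $T_b$.

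Expand such a product in the splitting $\mathbb R\oplus\mathcal H$, and group the terms by their first and last visits to $\mathbb R$. Its norm is then seen to be at most $1+(\sum_{j\ge0}10^{-j})^2<3$. In the original norm it is at most 42.

By (S1), each $U_i$ in (3.1) now satisfies $\|T_{U_i}\|\le378$. Since $\lambda\le20^{-3}$, we have $378\varepsilon<1$. Thus (S3) gives $\|T_W\|\le378$ for every binary word $W$.

5. *Suppose that $P(y_1,\dots,y_d)=0$.* For a large integer $R$, let the sequence $(k_i)$ repeat the pattern

$$R,\ R+y_1,\ \dots,\ R+y_d,\ 3R.$$

In each period, one window of length $d+1$ contributes at least $c\,\theta^{(d+1)R}$ to (4.4), with $c>0$ independent of $R$. Every other window of that length contains the entry $3R$. It contributes at most a polynomial in $R$ times $\theta^{(d+3)R}$ in absolute value. The terms with $s=1$ and the $\eta_i$ are $O(\lambda^R)=O(\theta^{(d+2)R})$.

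For $R$ large, $x_i$ is therefore multiplied by at least $1+\frac12c\,\theta^{(d+1)R}$ in each period. It grows exponentially with the length of the word, and $\hat\rho>1$. ∎

**4.B. Undecidability.** A real algebraic number is specified, as usual, by an integer polynomial and a rational isolating interval.

THEOREM 4.2. *Let $\alpha>0$ be rational. There is an algorithm that assigns to every polynomial $P$ with integer coefficients a wavelet filter with real algebraic coefficients, such that*

(i) *if $P$ has no integer zero, then $\psi\in C^\alpha$, and its Hölder exponent is exactly $\alpha$;*

(ii) *if $P$ has an integer zero, then the Hölder exponent of $\psi$ is less than $\alpha$.*

*Consequently no algorithm decides, for all wavelet filters with real algebraic coefficients, whether $\psi\in C^\alpha$. The same holds for the questions whether the Hölder exponent is at least $\alpha$, and whether it equals $\alpha$.*

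Proof: 1. Compute $A_a,A_b,\varepsilon$ by Lemma 4.1. For integers $r\ge6$, $K>\alpha+1$, $L\ge1$ and $p\ge1$, consider the following assertion. There exist a real Laurent polynomial $Q$ with exponents in $[-L,L]$, functionals $\ell_1,\dots,\ell_p$ spanning the dual of $V$, and linear maps $\iota,\sigma$, such that

- $Q(-1)\ne0$, and $m_0=(\frac{1+z}2)^KQ$ satisfies (1.1) and Lawton's criterion;
- for the norm $\max_i|\ell_i(f)|$ on $V$, the transition matrices of $2^{\alpha+1-K}Q$ satisfy (S1)–(S3) and (3.2), and $\sigma\iota=I$.

This is a first-order sentence about real numbers, with real algebraic constants. By Tarski's theorem [16] its truth can be decided. If it is true, it is also true over the real algebraic numbers, and an algebraic $Q$ can be found by enumeration.

2. The sentence is true for some $(r,K,L,p)$. Indeed, Theorem 3.5(ii) provides a calibrated simulation for some norm on $V$. This norm can be approximated by polyhedral norms, and the inequalities (S1)–(S3) are strict. The algorithm tries all quadruples until it meets a true sentence, and returns the corresponding filter.

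3. If $P$ has no integer zero, Lemmas 4.1 and 2.1 give $\psi\in C^\alpha$. Since $T_a$ has the eigenvalue 1, (2.3) fails for $s>\alpha$, so the exponent is exactly $\alpha$. If $P$ has an integer zero, then $\hat\rho>1$. Now (2.3) fails for some $0<s<\alpha$, and $\psi\notin C^s$.

The last assertions follow because the existence of an integer zero of $P$ is undecidable, by the theorem of Davis, Putnam, Robinson and Matiyasevich [17]. ∎

*Remarks.* 1. There is a polynomial for which ZFC proves that it has no integer zero if and only if ZFC is consistent. By Gödel's second incompleteness theorem, if ZFC is consistent, there is thus an algebraic wavelet filter for which the statement $\psi\in C^\alpha$ is true but not provable in ZFC.

2. In case (i) the word $a$ is extremal and $\hat\rho=1$. For some of these filters there is nevertheless no norm with semialgebraic unit ball in which $\|T_0\|,\|T_1\|\le1$. Otherwise one could search simultaneously for such a norm, using Tarski's theorem, and for a zero of $P$, and so solve Hilbert's tenth problem. Certificates of the kind used in [7], [8] therefore do not exist for all wavelets, even when an extremal product is known.

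**4.C. Failure of the finiteness conjecture.** The use of balanced words and connectedness below follows [10], [11]. The exchange argument in step 3 is related to the cross-ratio argument of Bochi and Rams [18] for $2\times2$ matrices. What has to be shown is that these arguments survive a simulation in higher dimension.

THEOREM 4.3. *For every $s>0$ there is a wavelet filter with $\psi\in C^s$ whose transition matrices satisfy*

$$\rho(T_W)^{1/|W|}<\hat\rho\qquad\text{for every nonempty word }W.$$

Proof: 1. Take $\alpha=2s$. For a small $\delta>0$, let

$$B_a=\begin{pmatrix}1&\delta\\-\delta&0\end{pmatrix},\qquad B_b=\begin{pmatrix}1&-\delta\\\delta&0\end{pmatrix}.$$

Apply Theorem 3.5(i), with $\varepsilon=\delta^3$, to the segment of pairs $(B_a,tB_b)$, $\frac12\le t\le\frac32$. Use the norm (4.2) on $V=\mathbb R^2\oplus\ker\sigma$. Put $X_a=T_a$ and $X_b=T_b/t$, so that

$$X_c=(B_c\oplus0)+O(\delta^3).$$

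All constants in such estimates are absolute.

Split off the first coordinate, and let $\mathcal C=\{(x,f');\ \|f'\|\le x\}$. Each $X_c$ maps a vector $(1,f')\in\mathcal C$ to $(1,0)+O(\delta)$. By the Perron–Frobenius theorem for cones, every product $X$ of $j\ge1$ of these operators has a simple, strictly dominant eigenvalue

$$\rho(X)=(1+O(\delta))^j. \tag{4.6}$$

Its eigenvector $v=(1,0)+O(\delta)$ lies in $\mathcal C$, and its left eigenvector lies in the dual cone.

If $\|f\|\le\frac12$, then $v\pm f\in\mathcal C$, hence $\rho(X)v\pm Xf\in\mathcal C$. This implies $\|X\|\le4\rho(X)$.

2. We have $\frac12\le\hat\rho^{\,r}\le3$, by (4.6) and (S1). By step 1, each $U_i$ in (3.1) satisfies $\|T_{U_i}\|\le C\hat\rho^{|U_i|}$. A forbidden word $W_i$ satisfies $\|T_{W_i}\|\le C\delta^3\hat\rho^{|W_i|}$.

If $WWW\cdots$ has a forbidden factor, then it has disjoint ones with positive frequency, and for small $\delta$ it follows that $W$ is not extremal. So if $W$ is extremal, the sequence $WWW\cdots$ consists of code blocks after at most $r$ letters. A cyclic permutation of $W^r$ is then an extremal string of code blocks. We regard such strings as words in the letters $a,b$, and call their periodic repetitions *extremal sequences*.

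3. Fix $t$. We claim that there is no word $u$ in the letters $a,b$ such that $aua$ occurs in an extremal sequence and $bub$ also occurs in an extremal sequence.

Suppose otherwise. Taking powers and cyclic permutations, we find extremal words $W=ua\cdots a$ and $W'=ub\cdots b$. The powers of $T_W/\hat\rho^{|W|}$ and of $T_{W'}/\hat\rho^{|W'|}$ converge to projections $v\otimes\ell$ and $v'\otimes\ell'$, where $\ell(v)=\ell'(v')=1$. The last letters of $W$ and $W'$ show that, up to positive factors,

$$v=(1,-\delta,0)+O(\delta^2),\qquad v'=(1,\delta,0)+O(\delta^2).$$

Their first letters show that, up to positive factors, $\ell=\tilde\ell X_u$ and $\ell'=\tilde\ell'X_u$, where

$$\tilde\ell=(1,\delta,0)+O(\delta^2),\qquad\tilde\ell'=(1,-\delta,0)+O(\delta^2).$$

Call a plane *flat* if it is the graph of a linear map $\mathbb R^2\to\ker\sigma$ of norm at most 1, and orient it by projection onto $\mathbb R^2$. We have $\det B_c=\delta^2>0$ and $|B_c^{-1}|=O(\delta^{-2})$. So each $X_c$ maps flat planes onto flat planes and preserves their orientation.

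The vectors $v,v'$ form a positively oriented basis of a flat plane, and therefore so do $X_uv,X_uv'$. On any flat plane, the map $(\tilde\ell,\tilde\ell')$ has determinant $-2\delta+O(\delta^2)<0$. Hence

$$\ell(v)\ell'(v')-\ell(v')\ell'(v)<0.$$

The product of the two projections thus has the eigenvalue $\ell(v')\ell'(v)>1$. But it is a limit of matrices $T_U/\hat\rho^{|U|}$, all of spectral radius at most 1. This contradiction proves the claim.

4. By [19, Proposition 2.1.3], the claim implies that the set of all factors of extremal sequences is *balanced*: the numbers of $b$'s in two factors of equal length differ by at most one. All extremal sequences for a given $t$ therefore have the same frequency of $b$'s.

If this frequency is $p/q$, the numbers of $b$'s in the windows of length $q$ of such a sequence have mean $p$ and differ by at most one. They are therefore all equal to $p$, and the sequence has period $q$.

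Let $I_{p/q}$ be the set of $t$ for which there is an extremal sequence of frequency $p/q$. These sets are pairwise disjoint. Each is closed, because only finitely many words need be considered, and both $\rho$ and $\hat\rho$ are continuous functions of the matrices [20]. By (4.6), the frequency is $O(\delta)$ if $t=\frac12$, and $1-O(\delta)$ if $t=\frac32$. So no $I_{p/q}$ is the whole interval.

By a theorem of Sierpiński [21], a compact interval is not a countable union of pairwise disjoint closed proper subsets. Some $t$ therefore belongs to none of the $I_{p/q}$. By step 2, the filter $h_t$ has no extremal word. Its wavelet lies in $C^{\alpha/2}=C^s$. ∎
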